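\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Density of eigenvalues: a short proof]
{A short proof of the eigenvalue density and its polynomial perturbation
invariance for regularly varying recurrence coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Wang and Yan studied unitary ensembles whose recurrence coefficients,
divided by a non-decreasing regularly varying sequence, tend to limits $a>0$
and $b$. They found the moments of the limiting density of eigenvalues,
characterized it by a first order differential equation, and showed that it is
unchanged when the weight is multiplied by the square of a fixed nonzero
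polynomial. We give a short proof of all these results. The moments come from
one induction and the equation from one differentiation. The invariance follows
from the unperturbed result by the inequalities of Bessel and Cauchy--Schwarz.
The same proof allows the polynomial to vary with the matrix size $N$, provided
its degree is $o(N)$.
\end{abstract}

\maketitle

\section{Introduction and main results}

Since Wigner's semicircle law [Wi], the first question asked about a random
matrix ensemble has been how its eigenvalues are distributed when the size is
large. For unitary ensembles this is a question about orthogonal polynomials.

Let $\omega\geq0$ be a weight on $\R$ with positive integral and finite moments
of all orders. A weight on a subset of $\R$ is extended by zero. The
eigenvalues in the associated unitary ensemble of size $N$ have joint density
proportional to
\[
\prod_{j=1}^N\omega(x_j)\prod_{1\leq j<k\leq N}(x_j-x_k)^2 .
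\]
Let $p_0,p_1,\ldots$ be the orthonormal polynomials, with positive leading
coefficients, for the inner product $\langle u,v\rangle=\int uv\,\omega\,dx$.
The one-point correlation function is (see [Me])
\begin{equation}\label{R}
R_N(x)=\sum_{j=0}^{N-1}p_j(x)^2\,\omega(x),\qquad \int R_N(x)\,dx=N .
\end{equation}

We recall what is known about its limit. Nevai and Dehesa [ND] computed the
limiting moments of the zeros of $p_N$ from the recurrence coefficients. Van
Assche [Va] interpreted the limit probabilistically and related it to
Christoffel functions, and hence to $R_N$; for zeros with varying coefficients
see [KV] and the recent paper [CY]. Ledoux [Le] expressed the limits for the
classical weights through an arcsine and a uniform random variable. Wang and Yan
[WY] proved invariance under polynomial perturbations when the coefficients grow
like a power of exponent at most one. Liu, Wang and Yan [LWY] extended this to
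regular variation and derived a differential equation for the limit. The
shortest proof we know of the unperturbed limit is Hardy's lattice path argument
[Ha, Theorem 2.1], which is set in the wider context of varying weights. That
theorem does not address the equation or the perturbation.

Our purpose is to prove the theorems of [LWY] more simply, under the same
hypotheses. Write the three-term recurrence as
\begin{equation}\label{rec}
xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1},\qquad p_{-1}=0 .
\end{equation}
The hypotheses are that, for some positive non-decreasing sequence
$(c_n)_{n\geq1}$,
\begin{equation}\label{H1}
a_n/c_n\longrightarrow a>0,\qquad b_n/c_n\longrightarrow b\in\R,
\end{equation}
and that, for some $\lambda\geq0$ and some positive function $L$,
\begin{equation}\label{H2}
c_n=n^\lambda L(n),\qquad \lim_{x\to\infty}L(xt)/L(x)=1\quad\text{for all }t>0 .
\end{equation}
We put $c_0=c_1$. The scaled density and its moments are
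\[
\sigma_N(x)=\frac{c_N}{N}R_N(c_Nx),\qquad M_k^{(N)}=\int x^k\sigma_N(x)\,dx .
\]
Densities which agree almost everywhere are identified.

The results are as follows. Theorem \ref{T1} is proved in Section 2. Section 3
solves the differential equation with an arbitrary probability density on the
right, and Section 4 proves the other three theorems.

\begin{theorem}\label{T1}
Under \eqref{H1} and \eqref{H2}, for $k=0,1,\ldots$,
\begin{equation}\label{Mk}
\lim_{N\to\infty}M_k^{(N)}=M_k:=\frac1{1+\lambda k}
\sum_{j=0}^{\lfloor k/2\rfloor}\binom kj\binom{k-j}{j}a^{2j}b^{k-2j}.
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Let $a>0$, $b\in\R$ and $\lambda\geq0$. Exactly one probability density $\sigma$
has the moments $M_k$. It is the only integrable solution, in the sense of
distributions on $\R$, of
\begin{equation}\label{ode}
\sigma-\lambda\,(x\sigma)'=f,
\end{equation}
where
\begin{equation}\label{arc}
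f(x)=\frac{1}{\pi\sqrt{4a^2-(x-b)^2}}\quad\text{for }|x-b|<2a,
\qquad f(x)=0\quad\text{otherwise}.
\end{equation}
If $\lambda=0$, then $\sigma=f$. If $\lambda>0$, then
\begin{equation}\label{expl}
\sigma(x)=\frac{|x|^{1/\lambda-1}}{\lambda}
\int_{|x|}^\infty s^{-1/\lambda}f(s\operatorname{sgn}x)\,ds,\qquad x\neq0,
\end{equation}
and the support of $\sigma$ is $[\min\{b-2a,0\},\,\max\{b+2a,0\}]$.
\end{theorem}

\begin{remark}
By \eqref{expl}, equation \eqref{ode} also holds in the ordinary sense for
$x\neq0,\,b\pm2a$. In [LWY] it is stated with the normalization $a=1/2$.
\end{remark}

\begin{theorem}\label{T3}
Under \eqref{H1} and \eqref{H2}, $\sigma_N\to\sigma$ weakly.
\end{theorem}

Now let $p$ be a nonzero real polynomial of degree $l$, and let $\hat p_j$ be
the orthonormal polynomials of the weight $p^2\omega$. Put
\[
\hat R_N(x)=\sum_{j=0}^{N-1}\hat p_j(x)^2p(x)^2\omega(x),\qquad
\hat\sigma_N(x)=\frac{c_N}{N}\hat R_N(c_Nx),
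\]
and let $\hat M_k^{(N)}$ be the $k$th moment of $\hat\sigma_N$.

\begin{theorem}\label{T4}
Assume \eqref{H1} and \eqref{H2}. Let $p$ be fixed or, more generally, let it
depend on $N$ with $l=o(N)$. Then $\hat M_k^{(N)}\to M_k$ for every $k$, and
$\hat\sigma_N\to\sigma$ weakly.
\end{theorem}

These are Theorems 1.1, 1.2, 1.4 and 1.5 of [LWY], where $p$ is fixed.

\begin{remark}
The main simplification is in Theorem \ref{T4}. The proofs in [WY] and [LWY]
complete an orthonormal basis, compare the trace of a compressed operator in two
bases, and return to the recurrence to bound the norm of multiplication by
$x^k$. Here the single inequality $\hat R_N\leq R_{N+l}$ reduces the theorem to
the unperturbed case, and the recurrence is not used again.

For Theorem \ref{T1}, the argument of [Ha] expands a moment over paths, freezes
the coefficients along each path inside a sum of $N$ terms, counts the paths,
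and matches the result with the arcsine moments. Our induction gives the arcsine
integral directly. It concerns sequences that do not depend on $N$, so their
convergence already supplies the bound needed for averaging, and no uniform
error estimate is required. Theorem \ref{T2} needs none of the Hankel matrices,
Schur products, Bessel functions or Fourier inversion used in [LWY].
\end{remark}

\begin{remark}
The individual tools are known. Lemma \ref{L1} is a standard property of regular
variation [BGT]. Lemma \ref{L2} is the moment form of Nevai's weak limit theorem
[Ne, Section 4.2]; for unbounded coefficients compare [Va] and [SS]. Averaging
over $j/N$ and the product representation of the limit are as in [Va], [KV],
[Le] and [Ha]. Lemma \ref{L3} is a classical comparison of Christoffel functions
(cf.\ [Ne]), and the orthonormal family in its proof is the one used in [WY] and
[LWY]. Combining a one-sided kernel bound with knowledge of the total mass is a
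device found in [Si]. We have not seen it applied to Theorem \ref{T4}. All three
lemmas are proved below.
\end{remark}

\section{Limit of the moments}

Throughout this section we assume \eqref{H1} and \eqref{H2}.

\begin{lemma}\label{L1}
If $j_N$ are integers with $j_N/N\to t\in(0,\infty)$, then
$c_{j_N}/c_N\to t^\lambda$.
\end{lemma}

\begin{proof}
Fix an integer $q$ with $r=\lfloor qt\rfloor\geq2$, and let
$n=\lfloor N/q\rfloor$. Since $N/n\to q$ and $j_N/n\to qt$, monotonicity gives,
for large $N$,
\[
\frac{c_{(r-1)n}}{c_{(q+1)n}}\leq\frac{c_{j_N}}{c_N}\leq\frac{c_{(r+1)n}}{c_{qn}} .
\]
By \eqref{H2} the bounds tend to $\big(\frac{r-1}{q+1}\big)^\lambda$ and
$\big(\frac{r+1}{q}\big)^\lambda$. Now let $q\to\infty$.
\end{proof}

\begin{lemma}\label{L2}
For fixed integers $k\geq0$ and $d$, as $n\to\infty$,
\[
m_n(k,d):=c_n^{-k}\langle x^kp_n,p_{n+d}\rangle\longrightarrow
\frac1\pi\int_0^\pi(b+2a\cos\theta)^k\cos(d\theta)\,\mathrm{d}\theta .
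\]
\end{lemma}

\begin{proof}
We use induction on $k$, for all $d$ at once. For $k=0$ both sides equal
$\delta_{d0}$. Applying \eqref{rec} to $xp_{n+d}$ gives, for large $n$,
\[
m_n(k+1,d)=\frac{a_{n+d+1}}{c_n}\,m_n(k,d+1)+\frac{b_{n+d}}{c_n}\,m_n(k,d)
+\frac{a_{n+d}}{c_n}\,m_n(k,d-1).
\]
By \eqref{H1} and Lemma \ref{L1} with $t=1$, the three coefficients tend to $a$,
$b$, $a$. The induction step follows, because
\[
a\cos((d+1)\theta)+b\cos(d\theta)+a\cos((d-1)\theta)
=(b+2a\cos\theta)\cos(d\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{R},
\[
M_k^{(N)}=\frac1N\sum_{j=0}^{N-1}\Big(\frac{c_j}{c_N}\Big)^km_j(k,0)
=\int_0^1\Big(\frac{c_{\lfloor Nt\rfloor}}{c_N}\Big)^k
m_{\lfloor Nt\rfloor}(k,0)\,dt .
\]
The integrand is bounded uniformly in $N$ and $t$, since $c_j\leq c_N$ and the
sequence $m_j(k,0)$ converges. The two lemmas and bounded convergence give
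\begin{equation}\label{lim}
M_k^{(N)}\longrightarrow\int_0^1t^{\lambda k}\,dt\cdot
\frac1\pi\int_0^\pi(b+2a\cos\theta)^k\,\mathrm{d}\theta .
\end{equation}
The first factor is $1/(1+\lambda k)$. The second is the constant term of
$(b+az+az^{-1})^k$, which is the sum in \eqref{Mk}.
\end{proof}

\section{Deformation of a density}

Formula \eqref{lim} is the $k$th moment of a product of two independent random
variables. Such a product satisfies the differential equation whatever the
density of the second factor.

\begin{theorem}\label{T5}
Let $\lambda\geq0$, let $Y$ have an arbitrary probability density $f$ on $\R$,
and let $U$ be uniform on $(0,1)$ and independent of $Y$. Then $X=U^\lambda Y$
has a density $\sigma$, which is the only integrable distributional solution of
\eqref{ode}. For $\lambda>0$ it is given by \eqref{expl}.
\end{theorem}

\begin{proof}
The case $\lambda=0$ is trivial, so let $\lambda>0$. Conditioning on $U$ shows
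that $X$ has the density $\sigma(x)=\int_0^1t^{-\lambda}f(t^{-\lambda}x)\,dt$.
The substitution $s=t^{-\lambda}|x|$ turns this into \eqref{expl}.

For $\phi\in C_c^\infty(\R)$ we have
\[
\E\big[\phi(X)+\lambda X\phi'(X)\big]
=\E\int_0^1\frac{d}{dt}\big[t\,\phi(t^\lambda Y)\big]\,dt=\E\,\phi(Y).
\]
That is, $\int(\phi+\lambda x\phi')\sigma\,dx=\int\phi f\,dx$, which is
\eqref{ode}.

The difference $h$ of two integrable solutions satisfies $h=\lambda(xh)'$, so
$(|x|^{-1/\lambda}xh)'=0$ on each of the half-lines $\pm x>0$. Thus
$h=C_\pm|x|^{1/\lambda-1}$ there. Since $1/\lambda-1>-1$, integrability at
infinity forces $C_\pm=0$.
\end{proof}

\section{Proofs of Theorems \ref{T2}, \ref{T3} and \ref{T4}}

We use the method of moments in the following form [Bi, Theorems 30.1 and 30.2].
\emph{A compactly supported probability measure $\mu$ on $\R$ is the only
probability measure with its moments. If probability measures $\mu_N$ have
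finite moments of all orders, each converging to the corresponding moment of
$\mu$, then $\mu_N\to\mu$ weakly.}

\begin{proof}[Proof of Theorems \ref{T2} and \ref{T3}]
Apply Theorem \ref{T5} to $Y=b+2a\cos\Theta$, where $\Theta$ is uniform on
$(0,\pi)$. The density of $Y$ is \eqref{arc}, so the density $\sigma$ of $X$ is
characterized by \eqref{ode}, and is given by \eqref{expl} when $\lambda>0$. In
that case \eqref{expl} is positive exactly when $0<x<b+2a$ or $b-2a<x<0$, which
gives the support. The variable $X$ is bounded, and $\E X^k$ is the right side
of \eqref{lim}, namely $M_k$. Hence these moments determine $\sigma$, and
Theorem \ref{T1} implies that $\sigma_N\to\sigma$ weakly.
\end{proof}

It remains to treat the perturbation. The next lemma needs no assumption on the
recurrence coefficients.

\begin{lemma}\label{L3}
If $p$ is a nonzero real polynomial of degree $l$, then
$\hat R_N(x)\leq R_{N+l}(x)$ for all $x$.
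\end{lemma}

\begin{proof}
Fix $x$ and put $K=\sum_{j<N+l}p_j(x)\,p_j$. Then $\langle u,K\rangle=u(x)$ for
every polynomial $u$ of degree less than $N+l$. The polynomials
$p\hat p_0,\ldots,p\hat p_{N-1}$ have such degrees and are orthonormal in
$L^2(\omega)$. By Bessel's inequality,
\[
\sum_{j<N}p(x)^2\hat p_j(x)^2=\sum_{j<N}\langle p\hat p_j,K\rangle^2
\leq\langle K,K\rangle=\sum_{j<N+l}p_j(x)^2 .
\]
Multiply by $\omega(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\tau_N(x)=\frac{c_N}{N}R_{N+l}(c_Nx)$. Since $l=o(N)$, Theorem \ref{T1} and
Lemma \ref{L1} give, for every $k$,
\[
\int x^k\tau_N\,dx=\frac{N+l}{N}\Big(\frac{c_{N+l}}{c_N}\Big)^kM_k^{(N+l)}
\longrightarrow M_k .
\]
By Lemma \ref{L3}, $0\leq\tau_N-\hat\sigma_N\leq\tau_N$, and
$\tau_N-\hat\sigma_N$ has integral $l/N$. The Cauchy--Schwarz inequality
therefore yields
\[
\Big|\int x^k(\tau_N-\hat\sigma_N)\,dx\Big|^2
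\leq\frac lN\int x^{2k}\tau_N\,dx\longrightarrow0 .
\]
Thus $\hat M_k^{(N)}\to M_k$, and the method of moments gives
$\hat\sigma_N\to\sigma$ weakly.
\end{proof}

\begin{remark}
The function $\tau_N-\sigma_N$ is also non-negative with integral $l/N$. So,
without \eqref{H1} or \eqref{H2} and for any scale $c_N>0$,
\[
\int|\hat\sigma_N-\sigma_N|\,dx\leq\frac{2l}{N}.
\]
\end{remark}

\begin{remark}
The condition $l=o(N)$ in Theorem \ref{T4} cannot be weakened in general. Take
$\omega(x)=e^{-x}$ on $(0,\infty)$ and $c_n=n$, so that $a=1$, $b=2$,
$\lambda=1$ and $M_1=1$. For $p(x)=x^l$, the Laguerre weight $x^{2l}e^{-x}$ has
diagonal recurrence coefficients $2n+2l+1$. Hence
$\hat M_1^{(N)}=N^{-2}\sum_{n<N}(2n+2l+1)=1+2l/N$, which tends to $M_1$ only if
$l=o(N)$.
\end{remark}

\end{document}
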